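# On the Delay Caused by the Undesired Equilibria of Control Barrier Function Based Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified quadratic program of Tan and Dimarogonas has no undesired equilibria in the interior of the safety set. This paper determines how long the remaining boundary equilibria can delay convergence. The setting is a planar single integrator with a quadratic Lyapunov function, a radial nominal controller, and class $\mathcal K$ functions with linear lower bounds. There are $N$ disjoint elliptic obstacles, encoded by one smooth barrier function that is constant away from them. If each obstacle carries only one equilibrium, almost every trajectory converges. Moreover, for large $t$, the initial states in a bounded set that have not reached a fixed neighborhood of the origin by time $t$ have area at most $e^{O(1+p)}/\sqrt{\log_{N-1}t}$. Here $p$ is the slack penalty and $\log_{N-1}$ is the $(N-1)$-fold logarithm. An explicit spiral of ellipses with degenerate equilibria shows that the number of logarithms, the square root and the exponential dependence on $p$ are all sharp. Every trajectory that starts outside this spiral needs a time that is at least a tower of $N-O(1)$ exponentials, uniformly in $p$.

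*Keywords:* Control barrier functions; Almost global convergence; Lower bounds

## 1 Introduction

A safety-critical controller must keep the state in a prescribed set while bringing it to a goal. A common way to do both is to solve a quadratic program (QP) at each state [1]. A control barrier function (CBF) supplies a hard constraint. A control Lyapunov function (CLF) supplies a soft one, whose violation is penalized with a weight $p$.

This program can create equilibria other than the goal [2]. Tan and Dimarogonas [3] located all of them, and proposed centering the cost at a nominal controller compatible with the CLF. Their program has no undesired interior equilibria and makes the origin locally asymptotically stable [3, Theorem 3]. Boundary equilibria can persist for every $p$ [3, Proposition 3], and around a bounded obstacle topology rules out global convergence [4]. The natural improvement to seek is therefore almost global convergence, with a rate.

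Later work has mostly addressed where trajectories go. The stability of boundary equilibria is analyzed in [5, 6], and regions of attraction in [7, 8]. For planar safety filters, [9] gives conditions under which bounded trajectories converge to equilibria, and classifies the equilibria on an elliptic obstacle, including degenerate ones. Closer to the question of time, [10] gives exponential estimates in an obstacle-avoidance example, with a prefactor that depends on the initial state, and [11] adds a constraint to certify finite residence near the boundary. To our knowledge, no worst-case rate is known for the program of [3].

In optimization, chains of nondegenerate saddles are known to cost gradient descent exponential time [12, 13], and we borrow the idea of chaining from there. It is also classical that passage near a semi-hyperbolic saddle contracts exponentially, so that successive passages produce iterated exponentials [14]. Here the vector field cannot be designed. It is dictated by the QP, and only the ellipses can be chosen.

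In this paper we consider a planar single integrator with the CLF $\|x\|^2/2$ and the nominal controller $-x$. It moves among $N$ ellipses that carry one equilibrium each, the least possible number. Under the assumptions of Section 2, we first prove almost global convergence with the rate $e^{O(1+p)}/\sqrt{\log_{N-1}t}$. We then construct an arrangement, independent of all tuning parameters, that attains this rate. In it the delay affects every initial state outside a disc, and no choice of $p$ removes it. Even with one obstacle, the delay grows at least exponentially in $p$ on a fixed sector of initial states.

## 2 Preliminary

*Notation:* We write $[r]_+=\max\{r,0\}$, and $|A|$ for the area of $A\subset\mathbb R^2$. The $j$-fold iterates of $\exp$ and $\log$ are $\exp_j$ and $\log_j$, with $\exp_0t=\log_0t=t$. The letter $C$ denotes positive constants that may depend on all fixed data except $p$. Constants $C_p$ may also depend on $p$.

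Consider
$$\dot x=u,\qquad V(x)=\tfrac12\|x\|^2,\qquad u_{nom}(x)=-x,\qquad x,u\in\mathbb R^2 .$$
Any plant $\dot x=f(x)+u$ with $u_{nom}=-x-f(x)$ leads to the same closed loop. This covers the dynamics of [3, Examples 1 and 5].

**Definition 1 (World).** A *world* is a list of quadratic polynomials $q_1,\dots,q_N$, each with a positive definite Hessian and a negative minimum, such that the sets $U_k=\{q_k\le1\}$ are pairwise disjoint and do not contain the origin. We call $\{q_k<0\}$ the $k$-th *obstacle* and $U_k$ its *collar*.

Any disjoint closed elliptic discs that avoid the origin give a world, after scaling the $q_k$. Fix a smooth function $\varphi$ with $\varphi(0)=0$, $\varphi'>0$ on $(-\infty,1)$, and $\varphi=1$ on $[1,\infty)$. Put
$$h=\prod_{k=1}^N\varphi(q_k),\qquad \mathscr C=\{h\ge0\}.$$
Then $h$ is a smooth CBF on the plane minus the centers of the obstacles.

**Assumption 1.** The function $\alpha$ is locally Lipschitz and of extended class $\mathcal K$, with $\liminf_{s\downarrow0}\alpha(s)/s>0$. The function $\gamma$ is locally Lipschitz and of class $\mathcal K$, with $\gamma_0s\le\gamma(s)\le2s$ for some $\gamma_0\in(0,2]$.

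This assumption is in force throughout. The bound $\gamma(s)\le2s$ says that $u_{nom}$ satisfies the CLF condition.

### 2.1 Quadratic program formulation

The modified program of [3, Section 4] reads
$$\min_{u,\delta}\ \tfrac12\|u+x\|^2+\tfrac12p\delta^2\quad\text{s.t.}\quad x^\top u+\gamma(V)\le\delta,\quad \nabla h^\top u+\alpha(h)\ge0. \tag{1}$$
We allow $p=0$, which gives the usual safety filter.

Where $q_k<1$, the CBF constraint is $\nabla q_k^\top u\ge-\beta(q_k)$, with $\beta(r)=\alpha(\varphi(r))/\varphi'(r)$. The function $\beta$ is locally Lipschitz, vanishes at $0$, and tends to infinity as $r\uparrow1$. By Assumption 1 we can fix $a\in(0,1]$ and $q_*\in(0,1)$ such that
$$\beta(r)\ge ar\ \text{ on }[0,1),\qquad \beta(r)\le\gamma_0\ \text{ on }[0,q_*]. \tag{2}$$

Fix radii $0<\rho<R$ such that the disc $\|x\|\le\rho$ meets no collar. For the closed-loop flow $\Phi_t$, define
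$$T(x_0)=\inf\{t\ge0:\|\Phi_t(x_0)\|\le\rho\},\qquad A(t)=\big|\{x_0\in\mathscr C:\|x_0\|\le R,\ T(x_0)>t\}\big| .$$

## 3 Closed-loop system behavior

In this section we write out the closed loop, study it near one equilibrium, and then bound $A(t)$ from above.

### 3.1 Explicit solution and equilibrium points

In the collar $U_k$, write $q=q_k$ and
$$D=x^\top\nabla q,\qquad n=\frac{\nabla q}{\|\nabla q\|},\qquad \sigma=\frac{\beta(q)}{\|\nabla q\|},\qquad x_\perp=x-(x^\top n)n .$$
Call $x\in\mathscr C$ *active* if $q<1$ and $D>\beta(q)$ in some collar. The next proposition specializes [3, Theorems 1 and 2] and tracks the dependence on $p$.

**Proposition 1.** *The closed-loop field $f_{cl}$ has the following properties.*

1. *At inactive states of $\mathscr C$, $f_{cl}=-x$, and we set $\mu=1$, $\lambda=0$. At active states,*
$$f_{cl}=-\mu x+\lambda\nabla q=-\sigma n-\mu x_\perp, \tag{3}$$
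$$\mu=1+\frac{p\,[\gamma(V)-\|x_\perp\|^2-\sigma x^\top n]_+}{1+p\|x_\perp\|^2},\qquad \lambda=\frac{\mu D-\beta(q)}{\|\nabla q\|^2}. \tag{4}$$
*In particular, $1\le\mu\le1+p\|x\|^2$, and $\dot q=-\min\{D,\beta(q)\}$ where $0\le q<1$.*
2. *On each bounded subset of $\mathscr C$, $f_{cl}$ has a Lipschitz constant at most $C(1+p)$. The sets $\mathscr C$ and $\operatorname{Int}(\mathscr C)$ are forward invariant.*
3. *The equilibria in $\mathscr C$ are the origin and the boundary points at which $x$ is a positive multiple of $\nabla q$. Moreover, $\dot V\le-\omega$, where $\omega\ge0$ is continuous, independent of $p$, and zero only at equilibria.*

*Proof.* At an inactive state, $(u,\delta)=(-x,0)$ is feasible and has zero cost. At an active state, let $G=\gamma(V)-\|x_\perp\|^2-\sigma x^\top n$ and $\delta=[G]_+/(1+p\|x_\perp\|^2)$. The input (3) satisfies the CBF constraint with equality, and $x^\top u+\gamma(V)=G-p\delta\|x_\perp\|^2$. This equals $\delta$ if $G>0$, and is at most $0=\delta$ otherwise. Hence the KKT conditions hold with the multipliers $\mu-1=p\delta\ge0$ and $\lambda/\varphi'(q)>0$. This proves 1).

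With $d=[x^\top n-\sigma]_+$, both cases are given by
$$f_{cl}=-x+dn-\big[\gamma(V)-\|x\|^2+d\,x^\top n\big]_+\,\frac{p\,x_\perp}{1+p\|x_\perp\|^2}. \tag{5}$$
The last two terms vanish near $q=1$. Thus (5), extended by $-x$ outside the collars, is locally Lipschitz away from the centers. The map $v\mapsto pv/(1+p\|v\|^2)$ is $p$-Lipschitz and bounded by $\sqrt p/2$, which gives the Lipschitz estimate. Invariance follows from $\dot q\ge-\beta(q)$ by comparison.

Finally, let $\omega$ be the value of $-\dot V$ for $p=0$. It equals $\|x\|^2$ at inactive states and $\sigma x^\top n+\|x_\perp\|^2$ at active states, where $x^\top n>0$. Since $\mu\ge1$, property 3) follows from (3). ∎

### 3.2 Behavior near a boundary equilibrium

By Proposition 1, the point $z$ of an obstacle boundary farthest from the origin is always an equilibrium. We call it *degenerate* if the second derivative of $V$ along the boundary vanishes there.

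**Proposition 2.** *There are a compact neighborhood $W$ of $z$ in $\mathscr C$ and a number $\varepsilon>0$, both independent of $p$, such that no solution leaves $W$ while $V>V(z)-\varepsilon$. The set $W(\tau)$ of initial states that stay in $W$ during $[0,\tau]$ satisfies*
$$|W(\tau)|\le e^{C(1+p)}\tau^{-1/2}\ \text{ if $z$ is degenerate},\qquad |W(\tau)|\le C_pe^{-\tau/C}\ \text{ otherwise}.$$

*Proof.* Parametrize the boundary as $o+e_1\cos\psi+e_2\sin\psi$, where $o$ is the center and $z=o+e_1$. Let $v(\psi)$ be the value of $V$ along it. Since the origin lies outside the obstacle, $v'$ is a nonzero trigonometric polynomial of degree at most two. It has at most four zeros counted with multiplicity, one of them at the point nearest the origin. So its zero at the maximum $\psi=0$ has order $j=1$ or $j=3$.

With $m=-\min q$, use the chart
$$x=o+\sqrt{1+r/m}\,(e_1\cos\psi+e_2\sin\psi),$$
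in which $q=r$. All safe states near $z$ are active, so (3) gives
$$\dot r=-\beta(r),\qquad \dot\psi=\mu F(r,\psi)+\beta(r)H(r,\psi). \tag{6}$$
Here $F=-\partial_\psi V/\|\partial_\psi x\|^2$ and $H=-\nabla\psi^\top\nabla q/\|\nabla q\|^2$ are smooth and independent of $p$. Also, $F(0,\psi)=b\psi^j+O(\psi^{j+1})$ with $b>0$.

Let $W=\{0\le r\le r_0,\ |\psi|\le\psi_0\}$, with $\psi_0$ small and then $r_0$ small. For some $\varepsilon>0$ we then have $V\le V(z)-\varepsilon$ on the sides $|\psi|=\psi_0$. Since $r$ does not increase, these sides are the only exits. Along a solution in $W$ we have $\beta(r)\le Cr$ and, by (2), $\int r\,dt\le1/a$.

*Case 1: $j=3$.* We have $0=v'(0)=z^\top e_2$ and $0=v'''(0)=-3e_1^\top e_2-z^\top e_2$. So $e_2$ is orthogonal to $z$, $e_1$ and $o$. The map $\psi\mapsto-\psi$ is therefore a Euclidean reflection fixing the origin, and $F$ and $H$ are odd in $\psi$. Thus $\psi=0$ is invariant, and in $W$
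$$\tfrac{d}{dt}|\psi|\ge\tfrac b2|\psi|^3-C(1+p)\,r|\psi| .$$
If $\psi\ne0$, then $Y=\psi^{-2}$ satisfies $\dot Y\le-b+2C(1+p)rY$. Since $Y(\tau)>0$, an integrating factor gives $Y(0)\ge b\tau e^{-2C(1+p)/a}$. This bounds $|\psi(0)|$, and hence $|W(\tau)|$, as claimed.

*Case 2: $j=1$.* We may assume that $\partial_\psi F\ge b/2$ on $W$. Then $\frac{d}{dt}|\psi|\ge\frac b2|\psi|-C_pr$ for almost every $t$. Integration gives $\int_0^\tau|\psi|\,dt\le C_p$ for solutions starting in $W(\tau)$.

Take two such solutions with the same $r(0)$, hence the same $r(t)$, and with $\Delta=\psi_1-\psi_2>0$. Since $\mu$ is Lipschitz on $W$, (6) gives
$$\dot\Delta=\mu_1(F_1-F_2)+(\mu_1-\mu_2)F_2+\beta(r)(H_1-H_2)\ge\big(\tfrac b2-C_p(r+|\psi_2|)\big)\Delta .$$
As $\Delta(\tau)\le2\psi_0$, we get $\Delta(0)\le C_pe^{-b\tau/2}$. This bounds the length of every slice $r=\text{const}$ of $W(\tau)$, and Fubini's theorem completes the proof. ∎

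### 3.3 Rate of almost global convergence

**Theorem 1.** *Let Assumption 1 hold, and consider (1) in a world of $N$ obstacles, each carrying exactly one equilibrium. For every $p\ge0$, almost every solution in $\mathscr C$ converges to the origin, and*
$$\limsup_{t\to\infty}A(t)\sqrt{\log_{N-1}t}\ \le\ e^{C(1+p)}, \tag{7}$$
*where $C$ may depend on the world, $R$, $\rho$, $\alpha$, $\gamma$ and $\varphi$, but not on $p$. If none of the equilibria is degenerate, then $A(t)\le C_pe^{-t/C_p}$.*

*Proof.* Enlarge $R$ so that the disc of radius $R$ contains all collars. The set $K=\{x\in\mathscr C:\|x\|\le R\}$ is compact and forward invariant. Let $L\le C(1+p)$ be a Lipschitz constant of $f_{cl}$ on $K$.

Let $V_1>\dots>V_M$, with $M\le N$, be the values of $V$ at the boundary equilibria. Take $\varepsilon$ so small that Proposition 2 holds at each of these equilibria, and smaller than $V_M$ and all gaps $V_i-V_{i+1}$. Put $\ell_0=R^2/2$ and $\ell_i=V_i-\varepsilon$. We use two facts.

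*Fact 1: $|\{x\in K:\Phi_t(x)\in B\}|\le e^{2Lt}|B|$ for every Borel set $B$.*

By Gronwall's inequality, $\|\Phi_t(x)-\Phi_t(y)\|\ge e^{-Lt}\|x-y\|$ on $K$. So the inverse of $\Phi_t|_K$ is $e^{Lt}$-Lipschitz.

*Fact 2: For $1\le i\le M$ and all $\tau\ge C_p$,*
$$\big|\{x\in K:V(x)\le\ell_{i-1},\ V(\Phi_\tau(x))>\ell_i\}\big|\le e^{C(1+p)}\tau^{-1/2}. \tag{8}$$

Such a solution stays in the slab $\ell_i\le V\le\ell_{i-1}$ during $[0,\tau]$. The only equilibria in this slab are those at level $V_i$. Outside their neighborhoods $W$, the function $\omega$ has a positive lower bound on the slab. So the solution enters one of these neighborhoods by a time $T_0$ that is independent of $p$. By Proposition 2 it stays there until time $\tau$, and hence $\Phi_{T_0}(x)\in W(\tau-T_0)$. Fact 1 and Proposition 2 now give (8). In the nondegenerate case we use that $C_pe^{-\tau/C}\le\tau^{-1/2}$ for large $\tau$.

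After enlarging $T_0$, the same argument shows that $T(x)\le T_0$ whenever $x\in K$ and $V(x)\le\ell_M$.

For a large number $y$, set $t_0=0$ and $t_i=t_{i-1}+ye^{4Lt_{i-1}}$. Consider the initial states for which $i$ is the first index with $V(\Phi_{t_i}(x_0))>\ell_i$. By the two facts, their area is at most
$$e^{2Lt_{i-1}}\,e^{C(1+p)}\big(ye^{4Lt_{i-1}}\big)^{-1/2}=e^{C(1+p)}y^{-1/2}.$$
If there is no such index, then $T(x_0)\le t_M+T_0$. Therefore $A(t_M+T_0)\le Ne^{C(1+p)}y^{-1/2}$.

Let $\Lambda=4L+2$. We have $t_1=y$, and $t_i\le2t_{i-1}e^{4Lt_{i-1}}$ for $i\ge2$. For large $y$ this gives $\Lambda t_i\le e^{\Lambda t_{i-1}}$ for $i\ge2$, and so
$$t_M+T_0\le\Lambda t_M\le\exp_{N-1}(\Lambda y).$$
Choosing $y=\Lambda^{-1}\log_{N-1}t$ proves (7). Since $A(t)\to0$ for every $R$, and $f_{cl}=-x$ on the disc $\|x\|\le\rho$, almost every solution converges.

If no equilibrium is degenerate, (8) holds with right-hand side $C_pe^{-\tau/C}$. Taking $t_i=t_{i-1}+C(2Lt_{i-1}+y)$ gives $t_M\le C_py$ and $A(t_M+T_0)\le C_pe^{-y}$. This proves the last claim. ∎

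## 4 A worst-case arrangement of obstacles

In this section we show that the rate (7) is attained. Let
$$q(x)=3(x_1-2)^2+x_2^2-3,\qquad S=\frac18\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad q_k(x)=q(S^{1-k}x). \tag{9}$$
The matrix $S$ rotates by $\pi/4$ and scales by $\zeta=\sqrt2/8$. The tangent from the origin to $\{q=0\}$ also has angle $\pi/4$. So each ellipse is centered on a tangent ray of the previous one. All $q_k$ have integer coefficients.

Direct computation gives
$$q=\|x\|^2+2(x_1-3)^2-9,\qquad D=2q+12x_1-18,\qquad 4(q+3)\le\|\nabla q\|^2\le12(q+3). \tag{10}$$
On $\{q\le1\}$ we thus have $\|x\|^2\le10$, and also $x_1\ge2-2/\sqrt3>4\zeta$. Hence $U_k$ lies in the annulus $4\zeta^k<\|x\|<4\zeta^{k-1}$, and (9) defines a world. We call it the *spiral world*, and take $\rho=4\zeta^N$.

We first analyze the passage of one obstacle. With $a$ and $q_*$ from (2), put
$$\theta_*=\arctan\sqrt{3/2},\qquad c=\frac{\gamma_0q_*^2}{640},\qquad \kappa=\frac{ac}{100}. \tag{11}$$

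**Proposition 3.** *Consider (1) with the single obstacle $q$ and any $p\ge0$. Suppose that a solution starts on the circle $\|x\|=4$ at polar angle $\theta\in(-\pi,\pi]$, and reaches the circle $\|x\|=4\zeta$ at a finite time $\tau$ and polar angle $\theta^+$. Then $\theta\neq0$, and the following hold.*

1. *If $|\theta|\ge\theta_*$, then $\theta^+=\theta$.*
2. *If $0<|\theta|<\theta_*$, then $\theta^+$ has the sign of $\theta$, and $\pi/4<|\theta^+|<\theta_*$. Moreover, $s^+:=\tan(|\theta^+|-\pi/4)\le1/9$.*
3. *If $\theta=\arctan s_0$ with $0<s_0\le1/9$, then $s^+\le s_0^2$.*
4. *If in addition $s_0^2\le\kappa$, then $\tau\ge w$ and $s^+\le s_0^2e^{-w}$, where $w=\kappa e^{\kappa p}s_0^{-2}$.*

*Proof.* The closed loop is symmetric about the $x_1$-axis, so this axis is invariant. A solution with $\theta=0$ cannot pass the point $(3,0)$. We may therefore assume that $\theta>0$.

*Step 1: the exit angle.* On the ray $x_2=sx_1$, $x_1>0$, we have
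$$q=(3+s^2)x_1^2-12x_1+9,\qquad \min q=9-\frac{36}{3+s^2}, \tag{12}$$
and $D=x_1\,dq/dx_1$. So a ray meets $\{q<1\}$ exactly when $|\theta|<\theta_*$. This proves 1).

Let $0<\theta<\theta_*$. The solution moves radially until it enters the collar, where $D>0$. It keeps $q>0$ and $x_2>0$, and $q$ strictly decreases as long as $D>0$. Since the solution eventually leaves the collar, there is a first time $t_e$ with $D=0$. The value $q_e$ of $q$ at that time lies in $(0,1)$.

On the segment from $x(t_e)$ to the origin we have $D\le0$, so the solution follows this segment. By (12), its slope is $s_e=\sqrt{(9+3q_e)/(9-q_e)}\in(1,\sqrt{3/2})$. Hence
$$s^+=\frac{s_e-1}{s_e+1}=\frac{4q_e}{\big(\sqrt{9+3q_e}+\sqrt{9-q_e}\big)^2}\le\frac{q_e}{9}. \tag{13}$$
For the inequality, the sum of the two roots is concave in $q_e$ and is at least $6$ at $q_e=0$ and at $q_e=1$. This proves 2).

*Step 2: the slow passage.* Let $s_0\le1/9$, and write $s=x_2/x_1$ on $[0,t_e]$. Since $x_1\partial_2q-x_2\partial_1q=4x_2(3-x_1)$, equation (3) gives
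$$\dot s=4\lambda s\,\frac{3-x_1}{x_1}. \tag{14}$$
Initially $x_1>3$, while $x_1(t_e)<3/2$ by (10). Let $t_1$ be the first time with $x_1=3$. By (14), $s$ does not increase on $[0,t_1]$. So $s_1:=s(t_1)\le s_0$, and $q=9s_1^2$ at time $t_1$. Let $t_2\in(t_1,t_e)$ be the first time with $s=1$.

On $[t_1,t_2]$ we have $0<q<1$, $D>0$ and $s\le1$. So $x_1$ exceeds the larger root of (12):
$$x_1\ge\frac{3}{2-\sqrt{1-s^2}}\ge\frac32 .$$
This gives $(3-x_1)/x_1\le1-\sqrt{1-s^2}\le s^2$. By (4) and (10), also $\lambda\le\mu\|x\|/\|\nabla q\|\le1+10p$. Thus $\dot s\le4(1+10p)s^3$, and since $s_1^{-2}\ge81$,
$$t_2-t_1\ge\frac{s_1^{-2}-1}{8(1+10p)}\ge\frac{s_1^{-2}}{100(1+p)}. \tag{15}$$
The bound $x_1\ge3/2$ also gives $D\ge2q$, so $\dot q\le-aq$ on $[t_1,t_2]$. With (13), we obtain
$$s^+\le s_0^2\,e^{-a(t_2-t_1)}. \tag{16}$$
This proves 3).

*Step 3: the effect of the penalty.* Let $s_0^2\le\kappa$, so that $s^2\le c$ on $[0,t_1]$. We claim that
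$$s_1^{-2}\ge s_0^{-2}e^{c(1+p)}. \tag{17}$$
On $[0,t_1]$, the value of $q$ decreases from above $1$ to $9s_1^2<q_*/2$. Let $J\subset[0,t_1]$ be the interval on which $q_*/2\le q\le q_*$. On $J$,
$$3\le x_1\le\sqrt{10}<\tfrac{19}{6},\qquad D\ge18,\qquad \beta(q)\le\gamma_0\le2,\qquad 36\le\|\nabla q\|^2\le48 .$$
So the state is active and $\dot q\ge-2$. Hence $J$ has length at least $q_*/4$.

Write $Z=s^{-2}$. On $J$ we have $\|x_\perp\|=4x_2(x_1-3)/\|\nabla q\|\le s$, and $s^2\le\gamma_0$. We also have $\sigma x^\top n\le\gamma_0$ and $\gamma(V)\ge9\gamma_0/2$. So the bracket in (4) is at least $\gamma_0$, and
$$\mu\ge1+\frac{\gamma_0p}{1+ps^2}\ge\frac{\gamma_0}{2}\min\{1+p,Z\},\qquad \lambda\ge\frac{18\mu-2}{48}\ge\frac\mu3 .$$
Moreover,
$$\frac{q_*}2\le q=3(x_1-1)(x_1-3)+x_2^2\le7(x_1-3)+10c .$$
As $10c\le q_*/4$, this gives $x_1-3\ge q_*/28$. Substituting into (14) yields
$$\dot Z=8\lambda Z\,\frac{x_1-3}{x_1}\ge\frac{q_*}{40}\,\mu Z\ge\frac{8c}{q_*}\,Z\min\{1+p,Z\}\quad\text{on }J .$$

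Suppose that $Z<1+p$ throughout the first $q_*/8$ time units of $J$. Then $1/Z$ would drop by at least $c$, which is impossible because $0<1/Z\le c$. Since $Z$ does not decrease on $[0,t_1]$, we have $Z\ge1+p$ during the next $q_*/8$ time units. In that time $Z$ grows by a factor of at least $e^{c(1+p)}$. This proves (17).

Finally, combine (15) and (17) with the inequality $e^y\ge ye^{y/2}$ at $y=c(1+p)$. This gives
$$a(t_2-t_1)\ge\kappa e^{cp/2}s_0^{-2}\ge w .$$
Property 4) now follows from $a\le1$ and (16). ∎

Let $n_0=8+\min\{j\in\mathbb Z_{\ge0}:81^{-2^j}\le\kappa\}$. Both $\kappa$ and $n_0$ depend only on $\alpha$, $\varphi$ and $\gamma_0$, and not on $N$ or $p$.

**Theorem 2.** *Let Assumption 1 hold, and consider (1) in the spiral world with $N\ge1$ obstacles and $\rho=4\zeta^N$. For every $p\ge0$, the following hold.*

1. *Each obstacle carries exactly one equilibrium, and almost every solution in $\mathscr C$ converges to the origin.*
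2. *If $\|x_0\|\ge4$ and the polar angle of $x_0$ satisfies $0<\theta\le\arctan\sqrt\kappa$, then*
$$T(x_0)\ge\exp_{N-1}\!\big(\kappa e^{\kappa p}\cot^2\theta\big).$$
3. *If $R\ge5$, then*
$$\liminf_{t\to\infty}A(t)\sqrt{\log_{N-1}t}\ \ge\ \tfrac92\sqrt\kappa\;e^{\kappa p/2}.$$
4. *If $N\ge n_0$, then $T(x_0)\ge\exp_{N-n_0}(1)$ for every $x_0$ with $\|x_0\|\ge4$.*

*Proof.* On $\{q=0\}$, the vectors $x$ and $\nabla q$ are parallel only where $x_2(3-x_1)=0$, that is, at $(1,0)$ and $(3,0)$. Only the second point has $D>0$. Property 1) follows from Proposition 1 and Theorem 1.

For the lower bounds we may assume that $T(x_0)<\infty$. The solution moves radially to the circle of radius $4$, and then crosses the $N$ annuli in order. In the $k$-th annulus, (4) shows that $S^{1-k}x$ obeys the one-obstacle closed loop with $p$ and $\gamma$ replaced by
$$p_k=\zeta^{2k-2}p,\qquad \gamma_k(s)=\zeta^{2-2k}\gamma(\zeta^{2k-2}s).$$
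The function $\gamma_k$ satisfies Assumption 1 with the same $\gamma_0$, and $\beta$ is unchanged. So Proposition 3 applies in every annulus with the same $\kappa$.

Let $\theta_k\in[0,2\pi)$ be the polar angle of $S^{1-k}x$ on entry to the $k$-th annulus. Then $\theta_{k+1}=\theta_k^+-\pi/4$ modulo $2\pi$. When $0<\theta_k<\pi/2$, write $s_k=\tan\theta_k$ and $w_k=\kappa e^{\kappa p_k}s_k^{-2}$.

If $s_k^2\le\kappa$, Proposition 3 gives $0<s_{k+1}\le\kappa e^{-w_k}$. Hence $s_{k+1}^2\le\kappa$ and $w_{k+1}\ge e^{w_k}$. By induction,
$$s_k^2\le\kappa\quad\Longrightarrow\quad T(x_0)\ge w_N\ge\exp_{N-k}(w_k). \tag{18}$$
The case $k=1$ is property 2).

For property 3), put $s(t)=(\kappa e^{\kappa p}/\log_{N-1}t)^{1/2}$. For large $t$, property 2) gives $T>t$ on the sector $4\le\|x_0\|\le5$, $0<\theta<\arctan s(t)$. This sector has area $\frac92\arctan s(t)$, and $s(t)\to0$.

For property 4), Proposition 3 leaves three cases at each annulus.

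*Case 1: $0<\theta_k<\theta_*$.* Then $0<\theta_{k+1}\le\arctan(1/9)$, so Case 1 holds at all later annuli.

*Case 2: $\theta_*\le\theta_k\le2\pi-\theta_*$.* Then $\theta_{k+1}=\theta_k-\pi/4$.

*Case 3: $2\pi-\theta_*<\theta_k<2\pi$.* Then $7\pi/4-\theta_*<\theta_{k+1}<3\pi/2$.

In all three cases $\theta_{k+1}<3\pi/2$, so Case 3 can occur only for $k=1$. If Case 2 held for $k=2,\dots,6$, we would have $\theta_7<\pi/4$. So Case 1 occurs for some $k\le7$, and $s_8\le1/9$. Property 3) of Proposition 3 then gives $s_{8+j}^2\le81^{-2^j}$. Thus $s_{n_0}^2\le\kappa$ and $w_{n_0}\ge1$, and (18) completes the proof. ∎

**Remark 1 (Choice of QP parameter).** In the spiral world, Theorems 1 and 2 together give
$$A(t)=\frac{e^{\Theta(p)}}{\sqrt{\log_{N-1}t}}$$
for large $p$ and $t\ge C_p$. For the unmodified program, a large $p$ is useful because it confines the interior equilibria [3, Proposition 2]. Here it is harmful even when $N=1$, and Step 3 shows why. On each level curve $q=\text{const}>0$, the far point on the axis is a local minimum of $V$. The CLF constraint therefore presses the state onto the axis, which leads to the undesired equilibrium.

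**Remark 2 (Scale and geometry).** Dilating the world changes only $p$ and $\gamma$, and preserves $\gamma_0$. Property 4) therefore also holds after a dilation that makes the target the unit disc. The obstacles themselves force little delay. From $\|x_0\|=4$, one can rotate to the side opposite the next obstacle, cross its annulus radially, and repeat. With $\|u\|=\|x\|$, this safe path takes time at most $\pi+2.6N$.

**Remark 3 (Degeneracy).** The equilibria of the spiral world are degenerate, since $V=\frac92-(1-\cos\psi)^2$ along the first ellipse. By Theorem 1, the slow tail of $A(t)$ cannot occur without degeneracy. Long delays still can.

To see this, replace $x_2^2$ by $(1+\epsilon)x_2^2$ in (9), with $\epsilon>0$. Then $x_1\partial_2q-x_2\partial_1q=2x_2(6-(2-\epsilon)x_1)$, so each obstacle carries exactly one equilibrium, and it is nondegenerate. As $\epsilon\to0$, the field (5) converges locally uniformly away from the centers. So solutions from the circle $\|x\|=4$ converge uniformly on bounded time intervals. For fixed $p$ and $N\ge n_0$, and small enough $\epsilon$, property 4) therefore holds with half its right-hand side.

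**Remark 4 (One constraint per obstacle).** Suppose that the CBF constraint in (1) is replaced by the $N$ constraints $\nabla q_k^\top u\ge-\bar a q_k$, with $\bar a\ge22(1+10p)$. By (10), $\|x\|\,\|\nabla q_k\|<22q_k$ wherever $q_k\ge1$. The input of Proposition 1 for $\beta(r)=\bar ar$ has norm at most $(1+10p)\|x\|$. It therefore satisfies all $N$ constraints and solves the new program. Theorem 2 holds for this program too, but $\kappa$ and $n_0$ now depend on $\bar a$.

**Example 1.** Take $\alpha(s)=\gamma(s)=s$, as in [3, Example 1]. Let $\varphi(r)=r$ for $r\le1/2$, with $\varphi'\le2$ everywhere. Then $\gamma_0=1$, $q_*=1/2$ and $a=1/4$ are admissible, so $\kappa=1/1024000$ and $n_0=10$. The proof of Theorem 2 gives $w_{10}\ge81^4\kappa>42$. For every $p\ge0$ and every $\|x_0\|\ge4$, (18) yields
$$T(x_0)>10^{18}\ \text{ for }N=11,\qquad T(x_0)>10^{10^{17}}\ \text{ for }N=12 .$$
Without obstacles, the nominal controller reaches the same targets from $\|x_0\|=4$ in less than $21$ time units.

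Two questions are left open. The first is the worst-case rate in higher dimensions or for other nominal controllers. The second is how much of the delay survives disturbances, which the analysis above does not include.

## 5 Conclusion

We have determined the worst-case rate of almost global convergence of the modified CLF-CBF quadratic program for a planar single integrator with a radial nominal controller, among ellipses that carry one equilibrium each. Every additional obstacle can add a logarithm to the rate, and the slack penalty enters exponentially. In the spiral world the safety set is invariant, there are no undesired interior equilibria, and almost every trajectory converges. Even so, no tower of exponentials of fixed height in $N$ bounds the convergence time, however $p$ is chosen.
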